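# A Fourth-Power Law for Short-Horizon Reach-Avoid Barriers in Elliptic Stochastic Systems, and a Three-Function Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier conditions give lower bounds on the probability $p$ that a stochastic system safely reaches a target before a deadline. We ask how much of $p$ they can certify when $p$ is small. For elliptic diffusions and smooth, possibly unbounded sets, we find the exact exponents as the horizon tends to zero. The continuous-time condition of Xue, Ong, Wagner and Wang (2025) certifies $p^{4+o(1)}$ and no more, for every fixed polynomial degree in time. Barriers with two exponential time modes of nonnegative rates certify $p^{2+o(1)}$ and no more. A new condition on three time-independent functions certifies $p^{1+o(1)}$. This condition also has guarantees at a fixed horizon. For scalar systems with an interval target, it loses at most a factor $C\exp(C\sqrt{\log(1/p)})$, with $C$ universal. In any dimension, it comes arbitrarily close to the true small-noise exponent once the safe and target sets are suitably shrunk.

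**Keywords:** Stochastic Systems, Reach-avoid Probabilities, Barrier Conditions, Rare Events

## 1. Introduction

In a well-designed safety-critical system, failure before a deadline is rare. An upper bound on its probability shows that a design is acceptable. A lower bound can show that a design must be rejected, or that an upper bound cannot be improved. Either bound must have the right order of magnitude to be useful.

Barrier functions provide such bounds through linear inequalities suited to convex optimization. Xue et al. (2025) gave a lower-bound condition that uses a single function and applies on unbounded sets. Their experiments vary two parameters, the degree in the state, and the degree in time. This raises a question: if all the tuning is done perfectly, how much of a small probability can the condition certify?

In this work, we answer the question for elliptic diffusions and smooth sets. The contributions are as follows, with $p$ the true probability.

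1. As the horizon tends to zero, the best bound from their continuous-time condition is $p^{4+o(1)}$. This holds for every fixed degree in time, with optimal parameters and arbitrary $C^2$ dependence on the state (Theorem 1).
2. In the same limit, the best barrier with two exponential time modes of nonnegative rates gives $p^{2+o(1)}$. Three modes give $p^{1+o(1)}$. Both exponents are attained by a new condition that is linear and independent of the horizon (Theorems 2 and 3).
3. At a fixed horizon, the new condition has a universal, non-asymptotic guarantee for scalar systems with an interval target (Theorem 4). In any dimension it approaches the small-noise exponent when applied to suitable subsets of the safe and target sets. The existing time-independent condition misses that exponent whenever it is positive (Theorem 5).

The exponents $4$, $2$ and $1$ do not depend on the dimension, the coefficients or the sets.

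**Related Work.** We first discuss certificates, and then the tools borrowed in the proofs.

*Barrier conditions.* Supermartingale upper bounds go back to Kushner (1967) and were developed by Prajna et al. (2007), Steinhardt and Tedrake (2012) and Santoyo et al. (2021). Xue (2023) obtained finite-horizon lower bounds with a bounded auxiliary function, which Xue et al. (2025) removed. Mazouz et al. (2026) give time-varying and time-invariant certificates in discrete time. On bounded domains, completeness is known for exit locations (Henrion et al., 2021), infinite-horizon reach-avoid problems (Xue, 2026a), and upper bounds on finite-horizon exit probabilities (Xue, 2026b). The last result lets the degree in time grow without restriction. To our knowledge, the accuracy of lower bounds with a fixed number of time modes has not been determined before.

*Small probabilities.* We use the asymptotics of Varadhan (1967) and of Freidlin and Wentzell (2012). Bounding a tail from below by three values of a Laplace transform is a known form of Cramér's tilting argument; see Zhang and Zhou (2020). Theorem 2 turns it into a barrier condition. Theorem 4 adapts an estimate for subordinators used by Jain and Pruitt (1987). The main new work lies in the two impossibility proofs. The one for two modes combines Doob's transform with a weighted estimate in the style of Agmon (1982). Its one-dimensional version resembles an inequality of Deift and Simon (1983).

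## 2. Preliminaries

We write $\overline A$ and $\partial A$ for closure and boundary, and $f^+=\max(f,0)$. The notation $B=p^{c+o(1)}$ means that $B$ is eventually positive and $\log B/\log p\to c$.

### 2.1 Problem Statement

Consider the system in $\mathbb R^n$
$$dX=b(X)\,dt+\sigma(X)\,dW,\tag{1}$$
with $a=\sigma\sigma^\top$ and generator $Lv=b\cdot\nabla v+\frac12\operatorname{tr}(a\nabla^2v)$. Let $\mathcal X$ be an open safe set, $\mathcal X_r\subset\mathcal X$ a closed target, and $D=\mathcal X\setminus\mathcal X_r$. The following assumption is in force throughout.

**Assumption 1.**

1. The maps $b,\sigma$ are locally Lipschitz with linear growth, and $a(x)$ is positive definite for every $x$.
2. The sets $\overline{\mathcal X}$ and $\mathcal X_r$ are smooth $n$-dimensional manifolds with boundary, and $\mathcal X$ is the interior of $\overline{\mathcal X}$. They may be unbounded, and $\mathcal X=\mathbb R^n$ is allowed.
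3. The initial state $x_0\in D$ is joined to $\mathcal X_r$ by a path in $\mathcal X$.

Let $\tau$ be the hitting time of $\mathcal X_r$, with $\tau=\infty$ if the system leaves $\mathcal X$ first or never reaches the target. Define
$$p_T=\mathbb P_{x_0}(\tau\le T),\qquad u_\alpha(x)=\mathbb E_x[e^{-\alpha\tau}]\quad(\alpha>0).$$
By the Feynman–Kac formula and local Schauder theory (Gilbarg and Trudinger, 2001, Ch. 6), $u_\alpha$ extends from $\overline D$ to a $C^2$ function on $\mathbb R^n$, and
$$Lu_\alpha=\alpha u_\alpha\ \text{ in }D,\qquad u_\alpha=1\ \text{ on }\partial\mathcal X_r,\qquad u_\alpha=0\ \text{ on }\partial\mathcal X.\tag{2}$$

Let $\langle\cdot,\cdot\rangle_*$ and $|\cdot|_*$ be the inner product and norm defined by $a^{-1}$. Let $d\in(0,\infty)$ be the infimum of the $|\cdot|_*$-lengths of paths in $\mathcal X$ from $x_0$ to $\mathcal X_r$. The *action* of a path $\varphi$ is $\frac12\int|\dot\varphi-b(\varphi)|_*^2\,dt$. Let $I(t)$ be the infimum of the action over paths in $\mathcal X$ from $x_0$ to the interior of $\mathcal X_r$ with duration at most $t$.

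The next lemma is standard; its derivation is recalled in the Appendix.

**Lemma 1.**

(a) As $y\to x_0$ jointly with $t\to0$, respectively $\alpha\to\infty$,
$$\log\mathbb P_y(\tau\le t)\sim-\frac{d^2}{2t},\qquad \log u_\alpha(y)\sim-d\sqrt{2\alpha}.$$

(b) Replace $\sigma$ by $\sqrt\varepsilon\,\sigma$ in (1), keeping $I$ as defined above. For $t,\lambda>0$, as $\varepsilon\to0$,
$$-\varepsilon\log p_t\to I(t),\qquad-\varepsilon\log u_{\lambda/\varepsilon}(x_0)\to\Phi(\lambda):=\inf_{t>0}\,[I(t)+\lambda t].$$
The function $I$ is nonincreasing and right-continuous, and $I(0+)=\infty$.

**Problem 1.** For a given class of barrier functions, determine the best certified lower bound as a power of $p_T$ when $p_T$ is small.

### 2.2 Barrier-Like Conditions

**Proposition 1** (Xue et al., 2025, Theorem 2). Let $\alpha\ge0$ and $\alpha+\beta>0$. Suppose $v\in C^{1,2}([0,T]\times\mathbb R^n)$ satisfies, for all $t\in[0,T]$,
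$$\begin{cases}\partial_tv+Lv\ge\alpha v+\beta&\text{in }D,\\ \partial_tv+\alpha\ge\alpha v&\text{on }\partial\mathcal X_r,\\ \partial_tv\ge\alpha v+\beta&\text{on }\partial\mathcal X,\\ v\le1&\text{on }\overline D.\end{cases}\tag{3}$$
Then, with $\zeta(t)=\int_0^{T-t}e^{-\alpha s}ds$,
$$p_T\ge1-\frac{1-v(0,x_0)}{(\alpha+\beta)\,\zeta(0)}.\tag{4}$$

Formula (4) combines their cases $\alpha=0$ and $\alpha>0$. Their Corollary 1 is the case of time-independent $v$ with $\alpha>0$.

Let $S_m(T)$ be the supremum of the bound (4) over all admissible $\alpha,\beta$ and all solutions $v$ of (3) that are polynomials of degree at most $m$ in $t$. The coefficients may be arbitrary $C^2$ functions of $x$.

To compare different conditions, we use a common form.

**Definition 1.** A *barrier* is a function $V\in C^{1,2}([0,T]\times\mathbb R^n)$, bounded above on $[0,T]\times D$, such that
$$\begin{cases}\partial_tV+LV\ge0&\text{on }[0,T]\times D,\\ V\le1&\text{on }[0,T]\times\partial\mathcal X_r,\\ V\le0&\text{on }([0,T]\times\partial\mathcal X)\cup(\{T\}\times D).\end{cases}$$
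It has *order $k$* if $(\partial_t+\alpha_1)\cdots(\partial_t+\alpha_k)V=0$ for some rates $\alpha_i\ge0$. We write $B_k(T)$ for the supremum of $V(0,x_0)$ over barriers of order $k$.

For distinct rates, order $k$ means $V=\sum_{i=1}^ke^{-\alpha_it}v_i(x)$. Repeated rates allow polynomial factors in $t$. No condition is placed on the individual $v_i$. Order one certifies nothing, because $V(T,\cdot)\le0$ then forces $V(0,\cdot)\le0$.

**Lemma 2.** Every barrier satisfies, for $t\in[0,T]$ and $x\in D$,
$$V(t,x)\le\mathbb E_x[V(t+\tau,X(\tau));\ \tau\le T-t]\le\mathbb P_x(\tau\le T-t).$$

*Proof.* Stop $V(t+s,X(s))$ at the exit from $D$ or at $s=T-t$, whichever comes first. By Itô's formula, this is a local submartingale. It is bounded above, so Fatou's lemma removes the localization. Its final value is nonpositive unless $\tau\le T-t$. ∎

## 3. Sharp Exponents and Three-Function Barrier-like Conditions

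This section determines the strength of (3), introduces the new condition, and proves its guarantees.

### 3.1 Analysis of the Condition in Subsection 2.2

**Lemma 3.** Let $v$ satisfy (3), and set
$$z=\frac{1-v}{\alpha+\beta},\qquad V(t,x)=\frac{e^{-\alpha t}\,(\zeta(t)-z(t,x))}{\zeta(0)}.\tag{5}$$
Then $V$ is a barrier, $V(0,x_0)$ equals the bound (4), and $V\le e^{-\alpha t}$ on $\overline D$. In particular, for $\alpha>0$ the bound (4) is at most $u_\alpha(x_0)$. For $\alpha>0$ and any admissible $\beta$, the best bound from a time-independent $v$ is
$$\frac{u_\alpha(x_0)-e^{-\alpha T}}{1-e^{-\alpha T}}.\tag{6}$$

*Proof.* Condition (3) gives $z\ge0$ on $\overline D$, $\partial_tz+Lz\le\alpha z-1$ in $D$, and $\partial_tz\le\alpha z-1$ on $\partial\mathcal X$. Also $\zeta'=\alpha\zeta-1$ and $\zeta(T)=0$. Hence $\partial_tV+LV\ge0$ in $D$, while $V\le e^{-\alpha t}$ and $V(T,\cdot)\le0$ on $\overline D$. On $\partial\mathcal X$, $V$ is nondecreasing in $t$ and therefore nonpositive. So $V$ is a barrier, and Lemma 2 gives $V(0,x_0)\le u_\alpha(x_0)$.

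For time-independent $v$, put $u=1-\alpha z$. Then (3) is equivalent to
$$Lu\ge\alpha u\ \text{ in }D,\qquad u\le1\ \text{ on }\overline D,\qquad u\le0\ \text{ on }\partial\mathcal X,$$
and the bound (4) is (6) with $u$ in place of $u_\alpha$. The stopping argument applied to $e^{-\alpha t}u(X(t))$ gives $u\le u_\alpha+e^{-\alpha t}$ for every $t$. Thus $u\le u_\alpha$, and $u_\alpha$ is itself feasible by (2). ∎

The parameter $\beta$ therefore only rescales $1-v$. Formula (6) also explains where a fourth power comes from. By Lemma 1, (6) is positive only when $\alpha T$ exceeds about $d\sqrt{2\alpha}$. At that point $u_\alpha(x_0)$ has already fallen to about $e^{-2d^2/T}$, whereas $p_T$ is about $e^{-d^2/(2T)}$. Our first theorem shows that no fixed degree in time repairs this.

**Theorem 1.** Under Assumption 1, for every fixed integer $m\ge0$,
$$S_m(T)=p_T^{\,4+o(1)}\qquad(T\to0).$$

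The proof is in the Appendix. It shows that, for fixed $\eta\in(0,2)$ and small $T$, every choice with $\alpha<(2-\eta)d^2/T^2$ gives a nonpositive bound.

### 3.2 Barrier-like Conditions with Two and Three Functions

The term $e^{-\alpha T}$ in (6) charges for late arrivals as if they all occurred at time $T$ with probability one. We estimate their contribution by a second function $w_-$. A third function $w_+$ controls early arrivals, which lets us undo most of the discounting.

**Theorem 2.** Let $0<\gamma_-<\alpha$ and $\gamma_+>0$. Suppose $v,w_-,w_+\in C^2(\mathbb R^n)$ satisfy
$$\begin{cases}Lv\ge\alpha v,\quad Lw_\pm\le(\alpha\pm\gamma_\pm)w_\pm&\text{in }D,\\ v\le1,\quad w_\pm\ge0&\text{on }\overline D,\\ v\le0&\text{on }\partial\mathcal X,\\ w_\pm\ge1&\text{on }\partial\mathcal X_r.\end{cases}\tag{7}$$
Then, for every $T>0$ and $s\in\mathbb R$,
$$p_T\ge v(x_0)-e^{-\gamma_-T}w_-(x_0),\tag{8}$$
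$$p_T\ge e^{\alpha s}\left[v(x_0)-e^{-\gamma_-T}w_-(x_0)-e^{\gamma_+s}w_+(x_0)\right].\tag{9}$$
The optimal functions are $v=u_\alpha$ and $w_\pm=u_{\alpha\pm\gamma_\pm}$. For them, the right sides of (8) and (9) are values $V(0,x_0)$ of barriers of order two and three, respectively.

*Proof.* We saw in Lemma 3 that $v\le u_\alpha$. The stopped processes $e^{-(\alpha\pm\gamma_\pm)t}w_\pm(X(t))$ are nonnegative local supermartingales, so $w_\pm\ge u_{\alpha\pm\gamma_\pm}$. By (2), equality is feasible in all three comparisons, so it suffices to treat that case. Define
$$f_2(t)=e^{-\alpha t}\big(1-e^{\gamma_-(t-T)}\big),$$
$$f_3(t)=e^{-\alpha(t-s)}\big(1-e^{\gamma_-(t-T)}-e^{-\gamma_+(t-s)}\big).$$
Both functions are nonpositive for $t\ge T$ and vanish at infinity. Both are at most $1$ for $t\ge0$; for $f_3$, note that it is negative when $t\le s$.

Now $V(t,x)=\mathbb E_x[f_k(t+\tau)]$ is a linear combination of $k$ functions $e^{-\lambda t}u_\lambda(x)$. By (2) and the properties of $f_k$, it is a barrier of order $k$. Lemma 2 completes the proof. ∎

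**Remark 1.** Condition (7) consists of three separate linear problems. None involves $T$ or requires a bounded function. If $D$ is bounded, polynomials approach the optimal values. Indeed, for $\delta>0$ the functions $u_\alpha-\delta$ and $u_{\alpha\pm\gamma_\pm}+\delta$ satisfy (7) strictly on compact sets, and so do close $C^2$ approximations of them.

**Theorem 3.** Under Assumption 1,
$$B_2(T)=p_T^{\,2+o(1)},\qquad B_3(T)=p_T^{\,1+o(1)}\qquad(T\to0).$$
These exponents are attained by (8) and (9), respectively. Hence three is the least order, in the sense of Definition 1, that gives the true exponent.

*Proof.* Put $F(A)=d\sqrt{2A}$. Fix $A>d^2/2$, so that $F'(A)<1$, and fix $S<F'(A)$. For small $G>0$,
$$F(A)-F(A-G)<G,\qquad F(A+G)-F(A)>GS.$$
Take $\alpha=A/T^2$, $\gamma_\pm=G/T^2$, $s=ST$, and the optimal functions. By Lemma 1(a), the subtracted terms in (8) and (9) are exponentially smaller than $u_\alpha(x_0)$. The two bounds therefore equal
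$$e^{-(F(A)+o(1))/T}\quad\text{and}\quad e^{-(F(A)-AS+o(1))/T}.$$
Let $S\uparrow F'(A)$ and then $A\downarrow d^2/2$. The two numerators tend to $d^2$ and $d^2/2$. Since $\log p_T\sim-d^2/(2T)$, this proves both lower estimates.

Lemma 2 gives $B_3(T)\le p_T$. The remaining estimate $B_2(T)\le p_T^{2+o(1)}$ is proved in the Appendix. ∎

Upper bounds behave differently. The one-function bound $p_T\le e^{\alpha T}u_\alpha(x_0)$, with $\alpha=d^2/(2T^2)$, already has the true short-horizon exponent.

### 3.3 Guarantees at a Fixed Horizon

For scalar systems, no limit is needed and the constants do not depend on the system.

**Theorem 4.** Let Assumption 1 hold with $n=1$ and $\mathcal X_r$ an interval. For every $T>0$, there are parameters and functions satisfying (7) for which the bound (9) is at least
$$\Big(1-\frac2e\Big)\,p_T\,\exp\Big(-8-4\sqrt{4+\log(1/p_T)}\Big).$$

In higher dimensions, competing routes can make $I$ nonconvex, and $\Phi$ sees only its convex envelope. We therefore select a route by shrinking the sets. Any lower bound for $\mathcal X'\subset\mathcal X$ and $\mathcal X_r'\subset\mathcal X_r$ is also a lower bound for $p_T$.

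**Theorem 5.** Let Assumption 1 hold, fix $T>0$, and replace $\sigma$ by $\sqrt\varepsilon\,\sigma$, so that $p_T=e^{-(I(T)+o(1))/\varepsilon}$ as $\varepsilon\to0$.

(a) If $I(T)>0$, the supremum of the time-independent bound (6) over $\alpha>0$ is $e^{-(J+o(1))/\varepsilon}$, where
$$J=\inf_{0<t<T}\frac{T\,I(t)}{T-t}>I(T).$$

(b) For every $\eta>0$, there are bounded sets $\mathcal X'\subset\mathcal X$ and $\mathcal X_r'\subset\mathcal X_r$ satisfying Assumption 1, and constants $A>G>0$ and $s$, all independent of $\varepsilon$, with the following property. For these sets, with $\alpha=A/\varepsilon$ and $\gamma_\pm=G/\varepsilon$, the optimal bound (9) is at least $e^{-(I(T)+\eta)/\varepsilon}$ for all small $\varepsilon$.

Both proofs are in the Appendix.

## 4. Examples

All values below come from closed formulas.

**Example 1.** Let $dX=dW$, $x_0=0$, $\mathcal X=\mathbb R$, $\mathcal X_r=[d,\infty)$ and $T=1$. Then $u_\alpha(0)=e^{-d\sqrt{2\alpha}}$. The bound (6) is positive only if $\sqrt{2\alpha}>2d$, so it is at most $e^{-2d^2}$. The bound (8) is positive only if $\sqrt{2\alpha}>d$, so it is at most $e^{-d^2}$.

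In (9), for $d\ge1$, take
$$\alpha=\tfrac12(d+\tfrac32)^2,\quad\gamma_-=d+1,\quad\gamma_+=d+2,\quad s=\frac{d-1}{d+2}.$$
Each subtracted term equals $u_\alpha(0)/e$, and $\alpha s\ge(d^2-1)/2$. The bound is therefore at least $0.16\,e^{-d^2/2-3d/2}$.

| | $d=4$ | $d=6$ | $d=8$ |
|---|---|---|---|
| true probability | $6.3\cdot10^{-5}$ | $2.0\cdot10^{-9}$ | $1.2\cdot10^{-15}$ |
| one function (6), at most | $1.3\cdot10^{-14}$ | $5.4\cdot10^{-32}$ | $2.6\cdot10^{-56}$ |
| two functions (8), at most | $1.2\cdot10^{-7}$ | $2.4\cdot10^{-16}$ | $1.7\cdot10^{-28}$ |
| three functions (9), at least | $1.3\cdot10^{-7}$ | $3.0\cdot10^{-13}$ | $1.2\cdot10^{-20}$ |

*Table 1. Certifiable lower bounds in Example 1.*

**Example 2.** Let $dX=\mu\,dt+\sqrt\varepsilon\,dW$ with $0\le\mu<1$, and take the remaining data from Example 1 with $d=1$. For $t\le1$, we have $I(t)=(1-\mu t)^2/(2t)$. Writing $1-\mu t=(1-t)+(1-\mu)t$ and applying the arithmetic–geometric mean inequality gives $J=2(1-\mu)$. As $\varepsilon\to0$, the best bound (6) is thus $p_T^{4/(1-\mu)+o(1)}$. So at a fixed horizon the power can be arbitrarily large. By Theorem 4, (9) still gives $p_T^{1+o(1)}$.

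**Example 3.** Example 3 of Xue et al. (2025) has $dX=-X\,dt+\frac{\sqrt2}{2}X\,dW$, $x_0=-0.8$, target $\{|x|\le0.1\}$ and $\alpha=0.1$. The noise degenerates only inside the target, where it can be modified without changing $\tau$.

Let $\nu=(\sqrt{26.6}-5)/2$. The positive function $w=(10|x|)^{-\nu}$ solves $Lw=\alpha w$ and equals $1$ on $\partial\mathcal X_r$. Hence $u_\alpha(x_0)\le8^{-\nu}<0.849$. By Lemma 3, no solution of (3) with this $\alpha$ certifies more, whatever $\beta$ and the degrees are. The larger entries in their Tables 3 and 4, which go up to $0.9950$, therefore cannot come from exactly feasible functions. This does not affect their theorem.

## 5. Conclusion

For elliptic systems with smooth sets and short horizons, condition (3) at any fixed degree in time certifies the fourth power of the reach-avoid probability. Barriers of order two certify its square, and the three-function condition (7) recovers its exponent. We have not treated degenerate noise, discrete time, or two-function barriers with arbitrary time profiles. We have also not bounded the polynomial degree in the state needed to realize these bounds.

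## Appendix

### A.1 Proof of Lemma 1

We use the Freidlin–Wentzell theorem in the following form (Baldi and Caramellino, 2011). Consider $dX=b_\varepsilon\,dt+\sqrt\varepsilon\,\sigma\,dW$ with initial states tending to $x_0$, where $b_\varepsilon=b$ or $b_\varepsilon=\varepsilon b$. On each bounded time interval, the solutions satisfy a large deviation principle in the uniform topology. The rate function is the action with the limiting drift, and its sublevel sets are compact.

The event $\{\tau\le t\}$ contains the open set of paths that stay in $\mathcal X$ until they reach the interior of $\mathcal X_r$ by time $t$. It is contained in the closed set defined in the same way by $\overline{\mathcal X}$ and $\mathcal X_r$.

These two sets have the same infimal action. Given a path in the closed set, take a compactly supported smooth vector field that vanishes near $x_0$. Require it, near the path, to point into $\mathcal X$ on $\partial\mathcal X$ and into $\mathcal X_r$ on $\partial\mathcal X_r$. Its flow over a short time moves the path into the open set and changes the action arbitrarily little.

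This gives the first limit in (b). Right-continuity of $I$ follows from compactness of the sublevel sets. Also $I(0+)=\infty$, since the path must leave a fixed ball around $x_0$. The time change $X(\varepsilon\,\cdot)$ gives the first limit in (a), because with zero drift the infimal action in unit time is $d^2/2$.

For the transforms, the lower estimates follow by optimizing $t$ in $u_\alpha(y)\ge e^{-\alpha t}\mathbb P_y(\tau\le t)$. For the upper estimates, use
$$u_\alpha(y)\le e^{-\alpha H}+\int_0^H\alpha e^{-\alpha t}\,\mathbb P_y(\tau\le t)\,dt.$$
In (a), take $H$ so small that $\mathbb P_y(\tau\le t)\le e^{-(d-\eta)^2/(2t)}$ for $t\le H$ and $y$ near $x_0$. The integral is then at most $\alpha He^{-(d-\eta)\sqrt{2\alpha}}$. In (b), take $H$ large and bound the integral on a fine finite grid, using monotonicity in $t$. ∎

### A.2 Proof of Theorem 1

Let $V$ be given by (5), with $v$ of degree at most $m$ in $t$, and extend it to all $t\ge0$ by the same formula. Both $\partial_tV$ and $R=\partial_tV+LV$ equal $e^{-\alpha t}$ times a polynomial of degree at most $m$ in $t$. If $\alpha>0$, then
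$$\lim_{t\to\infty}V(t,x)=-c_\alpha,\qquad c_\alpha:=\frac1{e^{\alpha T}-1}\ge e^{-\alpha T}.$$

The key step is a maximum principle that advances time by a definite amount while moving only a short distance.

**Lemma 4.** There are $r_0,c>0$, $k_1\in(0,1)$ and $k_2>2$, independent of $T,\alpha,\beta,v$, with the following property. Suppose
$$|x-x_0|\le r_0,\quad 0<r\le r_0,\quad\alpha r^2\le1,\quad0\le t\le T-k_2r^2,$$
and suppose $V\le M$ on $[t+k_1r^2,t+k_2r^2]\times\overline B(x,r)$. Then $V(t,x)\le M$. If moreover $\alpha r^2=1$, then $V(t,x)\le M-c\,|M+c_\alpha|$.

*Proof.* Choose $r_0$ with $\overline B(x_0,2r_0)\subset D$. The constants $c,C$ below may change from line to line.

*Step 1: time profiles.* For $\lambda\in[0,1]$, let $E_\lambda$ be the space of functions $f$ with $f'(s)=e^{-\lambda s}P(s)$ and $\deg P\le m$. Put $\|f\|=\int_1^2|f|$. This norm is continuous in $\lambda$, $f(0)$ and the coefficients of $P$. By compactness, $f(0)$ and those coefficients are bounded by $C\|f\|$, uniformly in $\lambda$. Hence
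$$|f(s)|\le C(1+s)^{m+1}\|f\|\quad(s\ge0),\qquad|f(\infty)|\le C\|f\|\ \text{ if }\lambda=1.\tag{10}$$

*Step 2: positivity.* Start $X$ at $x$, put $Y_s=(X(r^2s)-x)/r$, and let $\vartheta$ be the exit time of $Y$ from the unit ball. On that ball, the diffusion matrix of $Y$ is elliptic and Lipschitz, and its drift is bounded, uniformly in $x$ and $r$.

By Cho et al. (2012), for $s\le2$ the killed transition density from $y'$ to $y$ lies between two expressions of the form
$$C\Big(1\wedge\frac{1-|y'|}{\sqrt s}\Big)\Big(1\wedge\frac{1-|y|}{\sqrt s}\Big)s^{-n/2}e^{-c|y-y'|^2/s},$$
with positive constants depending only on $n$ and those uniform bounds. The mean exit time is uniformly bounded, by Dynkin's formula for $e^{Cy_1}$ with $C$ large. The Markov property then gives $\vartheta$ a uniform exponential tail. By the Chapman–Kolmogorov equation, the killed density $q_s(y)$ from the origin satisfies
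$$q_s(y)\ge c(1-|y|)\quad\text{for }1\le s\le2,$$
$$q_s(y)\le Ce^{-cs}(1-|y|)\quad\text{if }s\ge1\text{ or }|y|\ge\tfrac12.$$

Consider $\int_0^\infty f(s)q_s(y)\,ds$ for $f\in E_\lambda$. If $f\ge0$ on $[1,2]$, that interval contributes at least $c(1-|y|)\|f\|$. By (10), the contribution of $[k_2,\infty)$ is at most a quarter of this in absolute value when $k_2$ is large. The same holds for $[0,k_1]$ when $k_1$ is small and $|y|\ge\frac12$. Fix such $k_1,k_2$. Then
$$f\ge0\text{ on }[0,k_2]\ \Longrightarrow\ \int_0^\infty f(s)q_s(y)\,ds\ge0,\tag{11}$$
and, for $|y|\ge\frac12$,
$$f\ge0\text{ on }[k_1,k_2]\ \Longrightarrow\ \int_0^\infty\big(f(s)-c\|f\|\big)q_s(y)\,ds\ge0.\tag{12}$$

*Step 3: stopping.* Take $\lambda=\alpha r^2$. For each $y$ in the ball, $s\mapsto R(t+r^2s,x+ry)$ belongs to $E_\lambda$ and is nonnegative on $[0,k_2]$. Dynkin's formula and (11) give
$$V(t,x)\le\mathbb E\,V(t+r^2\vartheta,\,x+rY_\vartheta).\tag{13}$$
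All terms are integrable, because they grow at most polynomially in $\vartheta$.

The function $f_y(s)=M-V(t+r^2s,x+ry)$ belongs to $E_\lambda$ and is nonnegative on $[k_1,k_2]$. Put $H(s,y)=f_y(s)-c\inf_{|y'|\le1}\|f_{y'}\|$. By (12), $\int_0^\infty H(s,y)q_s(y)\,ds\ge0$ for $|y|\ge\frac12$. Multiply by $j\,\mathbb P_y(\vartheta\le1/j)$ and integrate over $\frac12\le|y|<1$. The Markov property yields
$$\mathbb E\Big[j\int_{(\vartheta-1/j)^+}^{\vartheta}H(s,Y_s)\,1_{\{|Y_s|\ge1/2\}}\,ds\Big]\ge0.$$
As $j\to\infty$, dominated convergence gives $\mathbb E\,H(\vartheta,Y_\vartheta)\ge0$. With (13), this means
$$V(t,x)\le M-c\inf_y\|f_y\|.$$
If $\lambda=1$, then $f_y(\infty)=M+c_\alpha$, and (10) gives the second claim. ∎

*Proof of Theorem 1.* For the lower estimate, use (6) with $\alpha=(2+\eta)d^2/T^2$. Since $\sqrt{4+2\eta}<2+\eta$, Lemma 1(a) gives
$$S_m(T)\ge\exp\big(-(\sqrt{4+2\eta}+o(1))\,d^2/T\big).$$

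For the upper estimate, fix $\eta\in(0,2)$ and put $\alpha_T=(2-\eta)d^2/T^2$. In each case below, the required smallness of $T$ is independent of $\alpha,\beta,v$.

*Case 1: $\alpha\ge\alpha_T$.* Lemma 3 gives
$$V(0,x_0)\le u_{\alpha_T}(x_0)=\exp\big(-(\sqrt{4-2\eta}+o(1))\,d^2/T\big).$$

*Case 2: $k_2/T\le\alpha<\alpha_T$.* Put
$$M=\sup_{|y-x_0|\le\sqrt T}\mathbb E_y[e^{-\alpha\tau};\ \tau\le T]\ge0.$$
By Lemmas 2 and 3, $V\le M$ on $[0,T]\times\overline B(x_0,\sqrt T)$. On $\{\tau\le T\}$, the quantity $e^{\alpha(T-\tau)}$ increases with $\alpha$. Therefore
$$e^{\alpha T}M\le e^{\alpha_TT}\sup_{|y-x_0|\le\sqrt T}u_{\alpha_T}(y)\to0,$$
by Lemma 1(a) and $2-\eta<\sqrt{4-2\eta}$. Lemma 4 with $t=0$ and $r=\alpha^{-1/2}\le\sqrt{T/k_2}$ now gives $V(0,x_0)\le M-ce^{-\alpha T}<0$ for small $T$.

*Case 3: $0\le\alpha<k_2/T$.* Start from $(t_0,x_0)=(0,x_0)$. While $t_j<T$, put $r_j=\sqrt{(T-t_j)/k_2}$, and let $(t_{j+1},x_{j+1})$ maximize $V$ on $[t_j+k_1r_j^2,T]\times\overline B(x_j,r_j)$. Then
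$$T-t_j\le(1-k_1/k_2)^jT,\qquad\sum_jr_j\le C\sqrt T\le r_0$$
for small $T$. Also $\alpha r_j^2\le1$. So Lemma 4 applies at each step, and $V(t_j,x_j)$ is nondecreasing. The sequence ends at, or converges to, a point of $\{T\}\times D$, where $V\le0$. Hence $V(0,x_0)\le0$.

Letting $\eta\to0$ gives $T\log S_m(T)\to-2d^2$, while $T\log p_T\to-d^2/2$. ∎

### A.3 Proof of the Upper Estimate for $B_2$ in Theorem 3

The idea is that the ratio of the two end values of $V$ acts as a clock bounded by $T$. We then use this clock in the weight of an energy estimate.

*Step 1: the clock.* Let $V$ be a barrier of order two with rates $\alpha\pm\mu$, where $\alpha\ge\mu\ge0$. Put $h(t)=\sinh(\mu t)/\mu$, or $h(t)=t$ if $\mu=0$. With $U=V(0,\cdot)$ and $Z=-e^{\alpha T}V(T,\cdot)$,
$$V(t,\cdot)=e^{-\alpha t}\,\frac{h(T-t)U-h(t)Z}{h(T)}.$$
On $D$ we have $Z\ge0$, and $U\le1$ by Lemma 2. The inequality $\partial_tV+LV\ge0$ at $t=0$ and $t=T$ reads
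$$LU\ge\alpha U+\frac{h'(T)U+Z}{h(T)},\qquad LZ\le\alpha Z-\frac{U+h'(T)Z}{h(T)}.\tag{14}$$

Work on $\Omega=\{x\in D:U>0\}$, and set $\rho=Z/U\ge0$. By (14),
$$U\,LZ-Z\,LU\le-U^2Q(\rho),\qquad Q(\rho):=\frac{1+2\rho\cosh(\mu T)+\rho^2}{h(T)}.$$
Write $\langle\xi,\xi'\rangle_a=\xi^\top a\xi'$, and let $L^Uf=Lf+\langle\nabla\log U,\nabla f\rangle_a$. The left side above is $U^2L^U\rho$, so $L^U\rho\le-Q(\rho)$. Define
$$\theta=\int_0^{\rho}\frac{dy}{Q(y)}.$$
Since $Q$ is increasing, $\theta$ is a concave function of $\rho$, and hence $L^U\theta\le-1$. Direct integration gives $\int_0^\infty dy/Q(y)=T$. Thus, almost everywhere on $\Omega$,
$$0\le\theta\le T,\qquad\tfrac12\operatorname{div}(U^2a\nabla\theta)+U^2\,\tilde b\cdot\nabla\theta\le-U^2,\tag{15}$$
where $\tilde b=b-\frac12\operatorname{div}a$. The rates no longer appear.

*Step 2: the weighted estimate.* Let $r(x)$ be the infimal $|\cdot|_*$-length of paths in $D$ from $x_0$ to $x$, with $r=\infty$ on other components. Where finite, $r$ is locally Lipschitz with $|\nabla r|_a\le1$. The set $\{r<d\}$ is bounded, by linear growth. Let $b_0$ be an essential bound for $|\tilde b|_*$ on it.

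Fix $0<\eta<d/3$. Let $\phi$ equal $1$ on $[0,d-2\eta]$, vanish on $[d-\eta,\infty]$, and be linear in between. Put
$$\kappa=\frac{2d}{T},\qquad N=\tfrac12(\kappa+b_0+1)^2,\qquad\omega=e^{-\kappa r}\phi(r).$$
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $\delta>0$, define
$$\Psi=e^{-N\theta}\omega^2\chi(U/\delta).$$
This function is Lipschitz with compact support in $\Omega$. Indeed, the closure of $\{r\le d-\eta\}$ misses $\mathcal X_r$, and $U\le0$ on $\partial\mathcal X$.

Multiplying (15) by $\Psi$ and integrating by parts gives
$$\int U^2\Psi\le\int U^2e^{-N\theta}\chi(U/\delta)\Big[-\tfrac N2\omega^2|\nabla\theta|_a^2+\omega|\nabla\theta|_a\big(|\nabla\omega|_a+b_0\omega\big)\Big]+\mathcal E_\delta,$$
where
$$\mathcal E_\delta=\frac1{2\delta}\int e^{-N\theta}\omega^2\chi'(U/\delta)\,\frac{U\langle\nabla Z,\nabla U\rangle_a-Z|\nabla U|_a^2}{Q(\rho)}.$$
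In $\mathcal E_\delta$, drop the nonpositive term $-Z|\nabla U|_a^2$, and use $U\le2\delta$ and $1/Q\le h(T)$. For fixed $V$, this bounds $\mathcal E_\delta$ by a constant times the measure of $\{\delta<U<2\delta\}\cap\{r<d\}$. That measure tends to zero with $\delta$.

Completing the square in the bracket and letting $\delta\to0$, we obtain
$$\int_\Omega U^2e^{-N\theta}\omega^2\le\int_\Omega U^2e^{-N\theta}\,\frac{(|\nabla\omega|_a+b_0\omega)^2}{2N}.\tag{16}$$

From now on, $C$ is independent of $V$ and of $T\le1$. On $\{r<d-2\eta\}$, the fraction in (16) is at most $\omega^2\big(1-(\kappa+b_0+1)^{-1}\big)$. On the rest of the support of $\omega$, it is at most $Ce^{-2\kappa(d-2\eta)}$. Absorb the first part into the left side, and use $U\le1$ and $0\le\theta\le T$. This gives
$$\int_{\{r<\eta\}}(U^+)^2\le C(\kappa+b_0+1)\,e^{NT-2\kappa d+6\kappa\eta}\le\frac CT\,e^{-(2d^2-12d\eta)/T}.$$

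*Step 3: the value at $x_0$.* By (14), $LU\ge0$ on $\Omega$. So $f=(U^+)^3$ is $C^2$ and satisfies $Lf\ge0$ in $D$. The local maximum principle (Gilbarg and Trudinger, 2001, Theorem 9.20) bounds such an $f$ at the centre of a fixed ball by $C(\int f^q)^{1/q}$, for any $q>0$. Take $q=2/3$ and a ball around $x_0$ inside $\{r<\eta\}$. Then
$$V(0,x_0)\le CT^{-1/2}e^{-(d^2-6d\eta)/T}.$$
Since $\eta$ is arbitrary, $\limsup_{T\to0}T\log B_2(T)\le-d^2$. ∎

### A.4 Proof of Theorem 4

The target is entered through a single endpoint $x_1$. Partition the segment from $x_0$ to $x_1$. Conditionally on $\tau<\infty$, the successive passage times are independent, by the strong Markov property. The passage from $y$ to the next point $y'$ has conditional Laplace transform at least $u_\alpha(y)/u_\alpha(y')$, which tends to $1$ uniformly as the mesh shrinks.

A sum of independent, uniformly negligible variables has an infinitely divisible limit law (Khinchin's theorem; Sato, 1999). So $\tau$ is conditionally infinitely divisible, and the Lévy–Khinchin formula gives
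$$F(\alpha):=-\log u_\alpha(x_0)=c_0+c_1\alpha+\int_0^\infty(1-e^{-\alpha t})\,\nu(dt),$$
with $c_0,c_1\ge0$ and a positive measure $\nu$.

Put $\ell=\log(1/p_T)$, $N=2+\sqrt{\ell+4}$ and $\gamma_\pm=\gamma=\alpha/N$. Choose $\alpha>0$, and then $s$, so that
$$\gamma T=F(\alpha)-F(\alpha-\gamma)+1,\qquad\gamma s=F(\alpha+\gamma)-F(\alpha)-1.$$
The first equation has a solution by continuity: its right side is at least $1$, and is $O(\sqrt\alpha)$ at infinity by Lemma 1(a).

With the optimal functions, the bound (9) equals $(1-2/e)e^{\alpha s-F(\alpha)}$. Put $\Delta=\alpha(T-s)$. Since $u_\alpha(x_0)\ge e^{-\alpha T}p_T$,
$$F(\alpha)-\alpha s\le\ell+\Delta.\tag{17}$$

It remains to bound $\Delta$. For $x\ge0$, comparison of power series gives $\cosh(x/N)-1\le N^{-2}(e^x-1-x)$. Concavity of $F$ gives $s\le F'(\alpha)$. Hence, using (17),
$$\begin{aligned}2F(\alpha)-F(\alpha-\gamma)-F(\alpha+\gamma)&=2\int_0^\infty e^{-\alpha t}(\cosh\gamma t-1)\,\nu(dt)\\&\le\frac{2}{N^2}\big(F(\alpha)-\alpha F'(\alpha)\big)\le\frac{2(\ell+\Delta)}{N^2}.\end{aligned}$$
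The left side equals $\Delta/N-2$. Therefore
$$\Delta\le\frac{2(\ell+N^2)}{N-2}=8+4\sqrt{\ell+4},$$
and (17) gives the claim. ∎

### A.5 Proof of Theorem 5

(a) We have $I(t)\ge I(T)>0$ for $t<T$, and $I(0+)=\infty$. Hence $J>I(T)$. Put $\lambda_*=J/T$.

If $\lambda>\lambda_*$, some $t<T$ has $I(t)<\lambda(T-t)$, so $\Phi(\lambda)<\lambda T$. By Lemma 1(b), the bound (6) with $\alpha=\lambda/\varepsilon$ exceeds $e^{-\lambda T/\varepsilon}$ for small $\varepsilon$.

If $0<\lambda<\lambda_*$, then for $t<T$,
$$I(t)+\lambda(t-T)\ge(1-\lambda/\lambda_*)\,I(T).$$
For $t\ge T$, the left side is also bounded away from zero, by right-continuity of $I$. So $\Phi(\lambda)>\lambda T$, and for small $\varepsilon$ we have $\mathbb E\,e^{\alpha(T-\tau)}<1$ at $\alpha=\lambda/\varepsilon$. Jensen's inequality extends this to all smaller $\alpha>0$, where (6) is therefore negative. For larger $\alpha$, (6) is at most $u_{\lambda/\varepsilon}(x_0)\le e^{-\lambda T/\varepsilon}$.

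Letting $\lambda\to\lambda_*$ from both sides proves (a).

(b) *Choice of a route.* Choose a path in $\mathcal X$ from $x_0$ to an interior point $x_1$ of $\mathcal X_r$, with duration at most $T$ and action below $I(T)+\eta/2$. By approximation in $H^1$, we may take it piecewise linear. Erasing loops increases neither duration nor action, so we may assume that it traces a simple polygonal arc $\Gamma$. For $\lambda>0$, set
$$F(\lambda)=\int_\Gamma\Big(\sqrt{|b|_*^2+2\lambda}\;|dx|_*-\langle b,dx\rangle_*\Big).$$
We have
$$\tfrac12|\dot\varphi-b|_*^2+\lambda\ge|\dot\varphi|_*\sqrt{|b|_*^2+2\lambda}-\langle b,\dot\varphi\rangle_*,$$
with equality at speed $\sqrt{|b|_*^2+2\lambda}$. Because $\Gamma$ is simple, the integral of $\langle b,\dot\varphi\rangle_*$ is the same for all paths in $\Gamma$ from $x_0$ to $x_1$. So $F(\lambda)$ is the minimum over these paths of the action plus $\lambda$ times the duration. In particular,
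$$F(\lambda)\le I(T)+\eta/2+\lambda T.$$

*Choice of parameters.* The derivative $F'$ is continuous, positive and strictly decreasing to $0$. We can choose $A>0$ with
$$F'(A)<T,\qquad F(A)-AF'(A)<I(T)+\eta.$$
If $F'(\lambda)=T$ for some $\lambda>0$, take $A$ slightly larger than $\lambda$. Otherwise $F'<T$ everywhere, and any small $A$ works. Next take $s$ slightly below $F'(A)$ and $G\in(0,A)$ small, so that
$$\begin{gathered}F(A)-As<I(T)+\eta,\\ F(A)-F(A-G)<GT,\qquad F(A+G)-F(A)>Gs.\end{gathered}\tag{18}$$

*Choice of sets.* Let $\mathcal X^\delta\subset\mathcal X$ be a smooth open neighbourhood of $\Gamma$ lying within distance $\delta$ of it. Let $\mathcal X_r^\delta\subset\mathcal X^\delta\cap\mathcal X_r$ be a closed ball around $x_1$ of radius at most $\delta$. Let $\Phi_\delta$ be the function of Lemma 1(b) for these sets.

Paths in $\Gamma$ are admissible, so $\Phi_\delta\le F$. Conversely, near-minimizers for $\Phi_\delta(\lambda)$ have bounded action and duration. Extend them at no cost along $\dot\varphi=b(\varphi)$ to a common time interval. As $\delta\to0$, compactness gives a subsequential limit that runs in $\Gamma$ from $x_0$ to $x_1$. Lower semicontinuity of the action then gives $\liminf_{\delta\to0}\Phi_\delta(\lambda)\ge F(\lambda)$.

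Thus $\Phi_\delta\to F$ pointwise, and (18) holds with $\Phi_\delta$ in place of $F$ for some fixed $\delta$. Take $\mathcal X'=\mathcal X^\delta$ and $\mathcal X_r'=\mathcal X_r^\delta$. By the last two inequalities in (18), the subtracted terms in (9) are exponentially smaller than $u_{A/\varepsilon}(x_0)$. The bound therefore equals $e^{-(\Phi_\delta(A)-As+o(1))/\varepsilon}$, and the first inequality in (18) completes the proof. ∎
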